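# Parameter Learning on Graphs without Weak Interactions: A Dichotomy and a Sharp Reporting Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for block particle methods, including the iterated block particle filter of Ning and Ionides (2023), assume weak interactions and carry a bias term that more data cannot remove. We show that weak interaction is neither necessary nor sufficient for scalable parameter learning. Consider a Markov process on a graph $(V,E)$ whose vertices have general hidden states and interact through finite-valued signals, each reported through a known noisy channel. If the channel is injective, a simulation-only algorithm with one vertex per block learns all locally identifiable parameters, to any fixed accuracy, from $O(\log|V|)$ time steps at nearly linear cost. This holds on every graph of bounded degree and for arbitrarily strong interactions, and a variant covers gravity coupling on complete graphs. If a finite channel is not injective, learning is NP-hard under arbitrarily weak interactions, even when $O(\log|V|)$ time steps determine the parameter. For symmetric binary channels we find the exact minimax exponent for learning one vertex inside an arbitrary network. It falls below the parametric exponent at an explicit threshold of reporting quality.

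## 1 Introduction

Section 1.1 describes the problem and earlier work, Section 1.2 lists the results, and Section 1.3 outlines the paper.

### 1.1 Background and motivation

Spatiotemporal epidemics are often modeled by a partially observed Markov process (POMP) with one vertex, and one vector of unknown parameters, for each city. Iterated filtering (Ionides et al., 2015) fits POMP models using only a simulator of the dynamics, but the particle filter inside it suffers from the curse of dimensionality (COD). Rebeschini and van Handel (2015) proved that a block particle filter avoids the COD when interactions are weak. Finke and Singh (2017) developed blocked smoothers for parameter estimation under spatial mixing. Ning and Ionides (2023) combined blocks with iterated filtering to obtain the iterated block particle filter (IBPF). Later work added shared parameters (Ionides et al., 2024) and reduced the variance of the block likelihood estimate (Ning, 2026).

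The aim of Ning and Ionides was a generally applicable learning algorithm that beats the COD. Their error bound requires local transition densities between $\epsilon_x$ and $\epsilon_x^{-1}$ with $\epsilon_x$ close to one. It contains a blocking bias that does not decrease with the number of observations or particles, and it gives no spatial decay for blocks of one vertex. Yet their measles experiments worked best with one city per block. Their closing paragraph suggests a reason: two cities such as London and Birmingham might be treated separately, however tightly coupled, if each reports its cases well enough. This paper shows that reporting is indeed what governs parameter learning, and determines how good it must be.

We build on several known ideas. Replacing a log-likelihood by an unbiased estimate computed from noisy data is the corrected score method (Stefanski, 1989; Nakamura, 1990). Fully observed graphical models can be learned without decay of correlations (Bresler, 2015), also from their dynamics (Bresler et al., 2018). The closest precedent is Goel et al. (2019), who learn Ising models from independent samples with flipped or missing entries by correcting a local objective. Their objective involves only the neighbors of a vertex in one sample. With hidden states, the local likelihood involves the whole past, and the variance of its correction can grow exponentially with the memory used. That growth produces our threshold. A related threshold occurs in population recovery (Polyanskiy et al., 2017). For a single hidden Markov chain, Mossel and Roch (2006) showed that nonsingular models are learnable and that singular ones can encode noisy parity.

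### 1.2 Our contributions

Write $N$ for the number of time steps and $\Delta$ for the largest neighborhood size.

1. **Learning under arbitrary interactions.** We give a simulation-only algorithm whose error tends to zero at all vertices simultaneously once $N\gg\log|V|$ (Theorems 1 and 2). Its output also nearly maximizes the exact likelihood. The network need not be stationary or ergodic, and its filter need not be stable. Forgetting is required only of a single vertex with frozen inputs, and for smooth models this holds for every $\epsilon_x>0$.

2. **A sharp reporting threshold.** Let $\rho$ be that forgetting rate, and let $\eta$ be the maximal correlation of a symmetric binary channel. For one vertex in an arbitrary network, the minimax error is $N^{-\gamma/2}$ up to logarithms, where
$$\gamma=\min\Big\{1,\ \frac{\log\rho}{\Delta\log\eta}\Big\}$$
(Theorems 1 and 3). When $\eta^\Delta<\rho$, not even the exact maximum likelihood estimate (MLE) attains the parametric rate uniformly.

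3. **A computational dichotomy.** For every finite channel that is informative but not injective, learning is NP-hard under randomized reductions (Theorem 4). The hard models are well specified and identifiable, and $\epsilon_x$ is as close to one as desired.

4. **Unbounded degree.** For coupling through weighted sums, as in gravity models, a variant of the algorithm converges at a polynomial rate with constants independent of the graph (Theorem 5).

To our knowledge, these are the first dimension-free guarantees of consistent parameter learning for nonlinear networks that have both hidden internal states and strong interactions.

### 1.3 Organization of the paper

Section 2 sets up the model. Section 3 gives the algorithm and the main theorems. Section 4 treats gravity coupling, and Section 5 discusses scope. Appendix A lists the results we quote, Appendices B and C bound bias and variance, and Appendices D–G prove the theorems.

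## 2 Model and analysis setups

We define the model in Section 2.1, the condition on reporting in Section 2.2, and the single-vertex quantities in Section 2.3.

### 2.1 POMP model on a graph

Let $(V,E)$ be a finite graph. Let $\mathcal N(v)$ consist of $v$ and its neighbors, with $|\mathcal N(v)|\le\Delta$. Vertex $v$ has a state $X_n^v$ in a Polish space and a parameter $\theta^v\in\Theta^v\subseteq[-1,1]^d$. We use the maximum norm $|\cdot|$ on $\mathbb R^d$. The vertex emits a *signal* $Z_n^v=h^v(X_n^v)$ in an alphabet $\mathbb A$ with $q$ elements. Given the past, the states at time $n$ are independent, with
$$X_n^v\sim P_n^v\big(\,\cdot\mid X_{n-1}^v,\,Z_{n-1}^{\mathcal N(v)\setminus\{v\}};\,\theta^v\big).$$
The initial state $x_0$ is arbitrary and is not given to the algorithm. Given the whole process $X$, the observations $Y_n^v$, $1\le n\le N$, are independent with known densities $g(y\mid Z_n^v)$ with respect to a measure $\phi$. The channel $g$ may depend on $(v,n)$, which we suppress. The true parameter is $\theta_*$.

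In an epidemic model, $X_n^v$ contains all compartments of a city, $Z_n^v$ is its number of infectious individuals, and $Y_n^v$ is a case report.

### 2.2 Recoverable signals

**Assumption 1.** There is a function $\Gamma(y,a)$ such that, with $|\Gamma|(y)=\sum_a|\Gamma(y,a)|$, for all $a,z\in\mathbb A$,
$$\int\Gamma(y,a)\,g(y\mid z)\,\phi(dy)=\mathbb 1\{a=z\},\qquad \int|\Gamma|(y)^2\,g(y\mid z)\,\phi(dy)\le\kappa^2 .$$

Necessarily $\kappa\ge1$. For a fixed channel, such a $\Gamma$ exists if and only if the channel is *injective*, meaning that the densities $g(\cdot\mid z)$ are linearly independent. Necessity is immediate. For sufficiency, put $w_b(y)=g(y\mid b)/\sum_c g(y\mid c)$. The matrix $G_{bz}=\int w_b\,g(\cdot\mid z)\,d\phi$ is an invertible Gram matrix whose columns sum to one. Hence
$$\Gamma(y,a)=\sum_b(G^{-1})_{ab}\,w_b(y)\tag{1}$$
works. This choice is bounded and has $\sum_a\Gamma(y,a)=1$. Binomial reporting of a bounded count is injective for every positive reporting probability, because its matrix is triangular with positive diagonal.

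### 2.3 Local predictors and metrics

Fix $v$ and an array of signals $z$. Start vertex $v$ alone at $\bar X_s=x$, and let it evolve with the signals of its neighbors frozen at $z$. For $s<n$ and $\theta\in\Theta^v$ define
$$p^v_{s,n}(a\mid z;x,\theta)=\mathbf P\big[h^v(\bar X_n)=a\ \big|\ h^v(\bar X_m)=z^v_m\text{ for }s<m<n\big].$$
This depends on $z$ only through $z^{\mathcal N(v)}_{s:n-1}$. For a function on $\Theta^v$, let $\|\cdot\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant.

**Assumption 2 (at $v$).** There are $\epsilon>0$, $B<\infty$ and $\rho\in(0,1)$ with the following properties.

1. Each kernel $P_n^v$ gives each signal probability at least $\epsilon$.
2. For all $0\le s'\le s<n$ and all $a,z,x,x'$, we have $\|p^v_{s,n}(a\mid z;x,\cdot)\|_{\rm Lip}\le B$ and
$$\|p^v_{s,n}(a\mid z;x,\cdot)-p^v_{s',n}(a\mid z;x',\cdot)\|_{\rm Lip}\le B\rho^{\,n-s}.$$

Both predictors use the same inputs $z$, so the assumption does not make the dependence on the neighbors small. The usual two-sided density bound implies it, with no restriction on $\epsilon_x$.

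**Proposition 1.** Suppose that each $P_n^v$ has a density $f\in[\epsilon_x,\epsilon_x^{-1}]$, where $0<\epsilon_x<1$, with respect to a probability measure $\psi$. Suppose that $\log f$ is $K$-Lipschitz in $\theta$, and that $\psi(h^v=a)\ge1/K$ for all $a$. Then Assumption 2 holds at $v$ with $\epsilon=\epsilon_x/K$, any $\rho\in(1-\epsilon_x^2,1)$, and $B=B(\epsilon_x,K,\rho)$.

Write $p_n^v(a;\theta)=p^v_{0,n}(a\mid Z;x_0^v,\theta)$ for the predictor along the true signals. We measure error by
$$D^v(\theta)=\frac1N\sum_{n=1}^N\sum_{a\in\mathbb A}\big(p_n^v(a;\theta)-p_n^v(a;\theta_*^v)\big)^2 .$$

## 3 Main results

We state the algorithm in Section 3.1 and explain it in Section 3.2. Section 3.3 gives its guarantees, Section 3.4 shows that its exponent is optimal, and Section 3.5 concerns computational hardness.

### 3.1 Algorithm

Fix $\delta\in(0,1)$. Throughout, $N\ge3$ and $t:=\log(N|V|/\delta)<N$. Put
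$$\tau=\sqrt{t/N},\qquad \alpha=\max\{\kappa^\Delta,1/\rho\},\qquad \gamma=\frac{\log(1/\rho)}{\log\alpha},\qquad L=\Big\lceil\frac{\log(1/\tau)}{\log\alpha}\Big\rceil .$$
The parameter swarm $\Theta_N^v$ is a maximal $N^{-1/2}$-separated subset of $\Theta^v$. It has at most $(3\sqrt N)^d$ points. Let $x^\dagger$ be an arbitrary reference state of $v$.

**Algorithm 1 (corrected block particle filter, for vertex $v$).**

1. Independently for each $(u,n)$, draw a pseudo-signal $\widetilde Z_n^u$ with probabilities proportional to $|\Gamma(Y_n^u,\cdot)|$. Give it the weight $W_n^u=|\Gamma|(Y_n^u)\operatorname{sign}\Gamma(Y_n^u,\widetilde Z_n^u)$. If $|\Gamma|(Y_n^u)=0$, the pseudo-signal is arbitrary.
2. For each $\theta\in\Theta_N^v$ and each $1\le s<N$, start $J$ particles at $x^\dagger$ at time $s$. A *proposal* at time $n$ picks a particle uniformly and moves it by $P_n^v$, with parameter $\theta$ and inputs $\widetilde Z_{n-1}$. For $n=s+1,\dots,\min(s+L,N)$:
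   - Make $J$ proposals, and let $\hat p$ be the fraction with signal $\widetilde Z_n^v$. Set $\hat l_{n,n-s}(\theta)=\log\max(\epsilon,\hat p)$.
   - Make fresh proposals until $J$ of them have signal $\widetilde Z_n^v$. These are the new particles.
3. For $1\le k\le L<n$, set
$$W_{n,k}=W_n^v\prod_{u\in\mathcal N(v)}\prod_{m=n-k}^{n-1}W_m^u,\qquad \overline W_{n,k}=W_{n,k}\,\mathbb 1\{|W_{n,k}|\le\kappa^{\Delta k+1}/\tau\}.$$
4. With $\hat l_{n,0}=0$, return a maximizer $\hat\theta^v$ over $\Theta_N^v$ of
$$\widehat\Lambda(\theta)=\frac1N\sum_{n=L+1}^N\sum_{k=1}^L\overline W_{n,k}\big(\hat l_{n,k}(\theta)-\hat l_{n,k-1}(\theta)\big).\tag{2}$$

Step 1 is signed sampling, as used for error cancellation by Temme et al. (2017). Step 2 is a variant of the alive particle filter (Del Moral et al., 2015). The telescoping sum in (2) is in the spirit of multilevel Monte Carlo (Giles, 2008). The algorithm never evaluates a transition density. Its expected number of simulator calls per vertex is $O(JLN^{1+d/2})$.

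### 3.2 Preliminary analysis

Two identities drive the algorithm. First, on the event $\{Z_{1:n}=z_{1:n}\}$, the kernel of each vertex involves no hidden state but its own. Integrating the vertices separately gives
$$\mathbf P_\theta[Z_{1:n}=z_{1:n}]=\prod_{v\in V}\prod_{m=1}^np^v_{0,m}(z_m^v\mid z;x_0^v,\theta^v).\tag{3}$$
So, given $Z_{0:n-1}$, the signals $Z_n^v$ are independent with laws $p_n^v(\cdot\,;\theta_*^v)$. With perfect reporting, blocks of one vertex would be exact at any interaction strength.

Second, given $X$, the pairs $(\widetilde Z_n^u,W_n^u)$ are independent, and $\mathbf E[W_n^u\mathbb 1\{\widetilde Z_n^u=a\}\mid X]=\mathbb 1\{Z_n^u=a\}$. Therefore, for every function $F$ of the sites that occur in $W_{n,k}$,
$$\mathbf E[W_{n,k}F(\widetilde Z)\mid X]=F(Z),\qquad \mathbf E[W_{n,k}^2\mid X]\le\kappa^{2(\Delta k+1)}.\tag{4}$$

Identity (3) supplies a martingale, and (4) holds conditionally on the entire latent path. Neither uses mixing of the network. Extending the memory from $k-1$ to $k$ steps changes a log-predictor by $O(\rho^k)$, while correcting that change inflates it by $O(\kappa^{\Delta k})$. The product $\rho\kappa^\Delta$ thus decides the rate.

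### 3.3 Beating the curse of dimensionality

Define
$$r=\begin{cases}\tau,&\rho\kappa^\Delta<1,\\ L^2\tau^\gamma,&\rho\kappa^\Delta\ge1.\end{cases}$$

**Theorem 1.** Let Assumption 1 hold, and let Assumption 2 hold at every vertex of a set $Q\subseteq V$. The dynamics outside $Q$ are arbitrary. If $J\ge N^4$, then with probability at least $1-\delta$, for all $v\in Q$,
$$D^v(\hat\theta^v)\le Cr\big(|\hat\theta^v-\theta_*^v|+r\big),$$
where $C$ depends only on $q,d,\Delta,\kappa,\epsilon,B,\rho$. In particular, if $D^v(\theta)\ge\lambda|\theta-\theta_*^v|^2$ on $\Theta_N^v$ for some $\lambda\in(0,1]$, then $|\hat\theta^v-\theta_*^v|\le Cr/\lambda$ after enlarging $C$.

The lower bound on $D^v$ follows from a deterministic identifiability condition on each vertex in isolation.

**Assumption 3.** There are $n_0$ and $c_0>0$ such that, for each $v$ and $\theta,\theta'\in\Theta^v$, every $n_0$ consecutive times contain an $n$ with
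$$\max_{a,z}\big|p^v_{0,n}(a\mid z;x_0^v,\theta)-p^v_{0,n}(a\mid z;x_0^v,\theta')\big|\ge c_0|\theta-\theta'| .$$

Let $\mathcal L(\theta)$ be the exact likelihood of all the observations, for the initial state $x_0$.

**Theorem 2.** Let Assumptions 1–3 hold at all vertices, and let $J\ge N^4$. With probability at least $1-\delta$,
$$\max_{v\in V}|\hat\theta^v-\theta_*^v|\le Cr\qquad\text{and}\qquad \frac{\sup_\theta\log\mathcal L(\theta)-\log\mathcal L(\hat\theta)}{N|V|}\le Cr^2,$$
where $C$ now also depends on $n_0$ and $c_0$.

For any fixed accuracy and confidence, $N=O(\log|V|)$ time steps and $|V|\operatorname{polylog}|V|$ simulator calls suffice. When $\rho\kappa^\Delta<1$, the total shortfall from the maximal log-likelihood is $O(t)$ per vertex, so it grows only logarithmically in $N$.

### 3.4 A sharp reporting threshold

Let $\mathbb A=\{-1,1\}$, and write $g(y\mid z)=g_0(y)(1+z\,m(y))$. Call the channel *symmetric* if some $\phi$-preserving involution of the observation space preserves $g_0$ and changes the sign of $m$. Put $\eta^2=\int m^2g_0\,d\phi$.

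**Theorem 3.** Fix a symmetric channel with $0<\eta<1$. Then Assumption 1 holds with $\kappa=1/\eta$. Let $\Delta\ge2$ and $\eta^\Delta<\rho<1$, so that $\gamma=\log\rho/(\Delta\log\eta)<1$. There is $c>0$ such that, for every large $N$, there is a model on $\Delta$ vertices with a vertex $v$ for which:

1. Assumption 2 holds at $v$ with this $\rho$, $B=2$ and $\epsilon=1/4$.
2. $D^v(\theta)\ge c|\theta-\theta_*^v|^2/\log N$ for all $\theta$.
3. Every estimator $T$ satisfies $\max_{\theta_*}\mathbf P_{\theta_*}\big[|T-\theta_*^v|\ge cN^{-\gamma/2}\big]\ge1/4$.

Assumption 2 can be imposed at all vertices if $N^{-\gamma/2}$ is replaced by $N^{-\gamma/(1+\gamma)}$.

Under properties 1 and 2, Theorem 1 gives error $O(N^{-\gamma/2}\log^4N)$. So Algorithm 1 attains the minimax exponent. Since $\gamma/(1+\gamma)<1/2$, the threshold stays at the same place when every vertex forgets.

For example, suppose that each signal is reported with probability $p$ and is otherwise missing. Then $\eta^2=p$. The parametric rate holds, up to logarithms, for $p>\rho^{2/\Delta}$, and no estimator attains it uniformly for $p<\rho^{2/\Delta}$.

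### 3.5 MLEs

Assumption 1 cannot be dropped from Theorem 2, however weak the interactions are. Call $\theta_*$ *identifiable* if no other parameter gives the same law of $(Y_n)_{n\ge1}$.

**Theorem 4.** Fix a channel with finitely many outputs and rational probabilities, whose rows $g(\cdot\mid z)$ are linearly dependent but not all equal. Fix $\epsilon_x\in(0,1)$. There is a family of models with $X=Z$, $\Delta\le4$, $\Theta^v\subseteq\{\frac12,1\}$ and transition densities in $[\epsilon_x,\epsilon_x^{-1}]$, satisfying Assumptions 2 and 3 with fixed constants, such that:

1. If $\theta_*$ is identifiable and $N\ge C\log(2|V|/\delta)$, the MLE equals $\theta_*$ with probability at least $1-\delta$.
2. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm using $\operatorname{poly}(|V|)$ time and data recovers every identifiable $\theta_*$ with probability at least $2/3$.

Theorems 2 and 4 form a dichotomy. For informative finite channels, and unless $\mathrm{NP}=\mathrm{RP}$, learning over this model class is tractable exactly when the channel is injective.

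The hard models lie in the regime where the block particle filter is provably accurate. Hence no tuning of IBPF with polynomially many particles and iterations finds the MLE throughout that regime. This does not contradict Theorem 1 of Ning and Ionides (2023), which bounds a filtering error.

Conversely, the models of Theorem 2 admit no efficient likelihood approximation that is uniform over data sets.

**Proposition 2.** Let $g(y\mid z)=(1+\eta yz)/2$ on $\{-1,1\}$, with rational $\eta\in(0,1)$. There are $\Delta$ and $c>0$ for which it is NP-hard to approximate $\log\mathcal L$ within $cN|V|$, given a model satisfying Assumptions 1–3 and arbitrary data.

## 4 Application to gravity coupling

In the gravity model of Xia et al. (2004), which underlies the measles example of Ning and Ionides, every city interacts with every other. The interaction passes through a weighted sum, and this structure can replace the bound on the degree.

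**Assumption 4.** Vertex $v$ depends on the others only through
$$I_n^v=\sum_{u\ne v}A_{vu}\,\varphi^u(Z_n^u),\qquad \sum_u|A_{vu}|\le1,\quad|\varphi^u|\le1,$$
where $A$ and the $\varphi^u$ are known. Its transition density satisfies the conditions of Proposition 1 for all inputs in $[-1,1]$. As a function of the input, the density extends holomorphically to the points within distance $1/K$ of $[-1,1]$, with modulus at most $K$. The channel is injective, and the function (1) is bounded by $K$.

The normalization of $A$ is not a weak coupling condition, because $\epsilon_x$ and $K$ are arbitrary. The coupling strength may be a component of $\theta^v$.

Weights taken over a whole neighborhood would now be too large. Instead we degrade the data further and extrapolate, following the idea of Cook and Stefanski (1994).

**Algorithm 2.** Appendix G specifies a depth $L$, levels $s_0,\dots,s_L\in[0,1/(1+qK)]$, and coefficients $c_0,\dots,c_L$. For each $i$, draw pseudo-signals independently from the probability vectors $(1-s_i)/q+s_i\Gamma(Y_n^u,\cdot)$. Run Step 2 of Algorithm 1 on them to obtain $\hat l^{(i)}_{n,L}$. Return a maximizer $\hat\theta^v$ over $\Theta_N^v$ of
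$$\sum_{i=0}^Lc_i\,\frac1N\sum_{n=L+1}^N\hat l^{(i)}_{n,L}(\theta).$$

**Theorem 5.** Let Assumption 4 hold, and let $J\ge N$. With probability at least $1-\delta$,
$$\max_{v\in V}D^v(\hat\theta^v)\le C\Big(\frac{\log(N|V|/\delta)}N\Big)^{c},$$
where $C,c>0$ depend only on $q,d,\epsilon_x,K$.

With $J=N$, the cost is $(|V|+|E|)\operatorname{poly}(N)$. As in Theorem 1, a quadratic lower bound on $D^v$ turns this into a bound on the parameter error.

## 5 Discussion and extensions

### 5.1 Discussion

Scalable parameter learning is usually approached by first building a scalable filter. Our results separate the two tasks. Weak interactions make filtering easy but leave learning hard. Recoverable signals make learning easy even in models whose likelihood is hard to approximate.

The positive results have limits. Signals take finitely many values, the channel is known, and the model is well specified. The measles model of Ning and Ionides couples cities in continuous time and is not literally covered. Our constants can be large, the powers of $N$ in the cost are not optimized, and we report no experiments. The guarantees concern Algorithms 1 and 2, not IBPF itself.

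### 5.2 Extensions

When every vertex satisfies Assumption 2 and $\eta^\Delta<\rho$, the minimax exponent lies between $\gamma/2$ and $\gamma/(1+\gamma)$, and its exact value remains open. So do the optimal exponent under gravity coupling and the treatment of continuous signals.

## Appendix A. Existing results

**(A1) Concentration.** Each of the following holds with probability at least $1-2e^{-u}$.

- A sum of at most $N$ martingale differences bounded by $b$ has modulus at most $b\sqrt{2Nu}$ (Hoeffding–Azuma).
- A sum of at most $N$ independent centered variables, bounded by $b$ and with variances at most $\sigma^2$, has modulus at most $\sigma\sqrt{2Nu}+bu$ (Bernstein).

**(A2) Approximation** (see Trefethen, 2013). For $R>1$, let $\mathcal E_R$ be the filled ellipse with foci $\pm1$ whose semiaxes sum to $R$.

- If $F$ is holomorphic and bounded by one on $\mathcal E_R$, its $i$th Chebyshev coefficient has modulus at most $2R^{-i}$.
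- A polynomial of degree $j$ bounded by one on $[-1,1]$ is bounded by $R^j$ on $\mathcal E_R$.
- If $F$ is holomorphic near the closed unit disc, its polynomial interpolant at interior nodes $w_i$ has, at an interior point $w_*$, the error
$$\frac1{2\pi\mathrm i}\oint_{|w|=1}\frac{F(w)}{w-w_*}\prod_i\frac{w_*-w_i}{w-w_i}\,dw .$$

**(A3) Complexity.**

- If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable Boolean formula, then $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986).
- For some $c'>0$, it is NP-hard to estimate the maximum cut of a cubic graph on $n$ vertices within $c'n$ (Berman and Karpinski, 1999).

**Conventions.** Constants $C,c>0$ depend only on the constants in the assumptions and may change between lines. We apply (A1) with $u=C_0t$, at most $C|V|N^{d+4}$ times in all. Since $e^{-C_0t}\le N^{-C_0}\delta/|V|$ for $C_0\ge1$, a large constant $C_0$ makes the total failure probability at most $\delta/2$. We call the complement the *good event*. When $v$ is fixed, we omit it and write
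$$e(\theta)=|\theta-\theta_*|,\qquad F^\circ(\theta)=F(\theta)-F(\theta_*).$$

## Appendix B. Proofs for bounding bias

**Proof of Proposition 1.** This is a version of the standard argument for forgetting of filter derivatives (compare Douc et al., 2004). Part 1 of Assumption 2 is immediate. Put $\rho_0=1-\epsilon_x^2$, and fix $n,a,z,\theta,\theta'$. For $\lambda\in[0,1]$, let $\mathbf E_\lambda^{s,x}$ refer to the law of $\bar X_{s+1:n}$ with density proportional to
$$\prod_{j=s+1}^nf_j(x_j\mid x_{j-1};\theta)^{1-\lambda}f_j(x_j\mid x_{j-1};\theta')^\lambda\prod_{j=s+1}^{n-1}\mathbb 1\{h(x_j)=z_j^v\},\qquad x_s=x .$$
With $U=\mathbb 1\{h(\bar X_n)=a\}$, the predictors at $\theta$ and $\theta'$ are $\mathbf E_0^{s,x}U$ and $\mathbf E_1^{s,x}U$.

This law is Markov. Its $j$th kernel $\mathsf K_j(x_{j-1},\cdot)$ has density proportional to the $j$th interpolated transition density times a function of $x_j$ alone. That function does not depend on $(s,x)$. The interpolated densities lie in $[\epsilon_x,\epsilon_x^{-1}]$, so all rows of $\mathsf K_j$ dominate $\epsilon_x^2$ times one probability measure. Thus $\mathsf K_j$ contracts total variation by the factor $\rho_0$. Predictors started at $(s,x)$ and at $(s',x')$, with $s'\le s$, therefore differ by at most $\rho_0^{n-s}$.

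Let $G_j=\log[f_j(\bar X_j\mid\bar X_{j-1};\theta')/f_j(\bar X_j\mid\bar X_{j-1};\theta)]$, so that $|G_j|\le K|\theta-\theta'|$. Then
$$\frac d{d\lambda}\mathbf E_\lambda^{s,x}U=\sum_{j=s+1}^n\operatorname{Cov}_\lambda^{s,x}\big(U_j(\bar X_j),G_j\big),$$
where $U_j$ is $\mathbf E_\lambda[U\mid\bar X_j=\cdot\,]$ minus its infimum. The function $U_j$ does not depend on the start, and $0\le U_j\le\rho_0^{n-j}$. Summing over $j$ bounds the Lipschitz constant of each predictor.

Now compare the two starts. For $j>s$, the laws of $(\bar X_{j-1},\bar X_j)$ differ by at most $\rho_0^{j-1-s}$ in total variation. So the $j$th covariances differ by at most $C\rho_0^{n-s}|\theta-\theta'|$. The terms with $j\le s$, present only for the earlier start, total at most the same amount. The difference of the predictors thus has Lipschitz constant at most $C(n-s)\rho_0^{n-s}\le C\rho^{n-s}$. ∎

Define $l_{n,0}=0$ and $l_{n,k}(z;\theta)=\log p_{n-k,n}(z_n^v\mid z;x^\dagger,\theta)$.

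**Lemma 1.** Under Assumption 2, uniformly in $z$ and $1\le k\le n$, we have $\|l_{n,k}\|_{\rm Lip}\le C$ and
$$\|l_{n,k}-l_{n,k-1}\|_{\rm Lip}\le C\rho^k,\qquad\|l_{n,k}-\log p_{0,n}(z_n^v\mid z;x_0^v,\cdot)\|_{\rm Lip}\le C\rho^k .$$

**Proof.** Predictors lie in $[\epsilon,1]$ and have norm at most $B$. This gives the first bound, and also the second for $k=1$. For two predictors $p,p'$,
$$\log p-\log p'=(p-p')\int_0^1\frac{d\lambda}{p'+\lambda(p-p')} .$$
The integral has norm at most $\epsilon^{-1}+B\epsilon^{-2}$, and the norm is submultiplicative. Now apply Assumption 2. ∎

## Appendix C. Proofs for bounding variance

**Lemma 2 (particles).** Under Assumption 2, on the good event, every computed value satisfies $|\hat l_{n,k}(\theta)-l_{n,k}(\widetilde Z;\theta)|\le C\sqrt{t/J}$.

**Proof.** Condition on $\widetilde Z=z$, and put $s=n-k$. For $s\le j<n$ define
$$b_j(x)=p_{j,n}(z_n^v\mid z;x,\theta),\qquad H_j(x)=\prod_{m=j+1}^{n-1}p_{j,m}(z_m^v\mid z;x,\theta),\qquad\Pi_j(\mu)=\frac{\mu(H_jb_j)}{\mu(H_j)} .$$
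So $\Pi_j(\mu)$ is the predictor obtained by starting from the law $\mu$ at time $j$. By Assumption 2, $b_j$ has oscillation at most $B\rho^{n-j}$, and
$$\sup H_j/\inf H_j\le\prod_{i\ge1}(1+B\rho^i/\epsilon)\le C .$$

Let $\hat\pi_j$ be the empirical law of the particles at time $j$. For $j>s$, given the past, these particles are independent draws from the exact update $\mu_j$ of $\hat\pi_{j-1}$. Moreover $\Pi_j(\mu_j)=\Pi_{j-1}(\hat\pi_{j-1})$. Hence
$$\Pi_j(\hat\pi_j)-\Pi_{j-1}(\hat\pi_{j-1})=\frac{\hat\pi_j\big(H_j\,[b_j-\Pi_j(\mu_j)]\big)}{\hat\pi_j(H_j)} .$$
The integrand in the numerator has $\mu_j$-mean zero and is bounded by $B\rho^{n-j}\sup H_j$. By (A1), the difference is at most $C\rho^{n-j}\sqrt{t/J}$ in modulus.

Summing over $j$ shows that $\Pi_{n-1}(\hat\pi_{n-1})$ is within $C\sqrt{t/J}$ of the exact predictor $\Pi_s(\delta_{x^\dagger})$. By (A1) again, $\hat p$ is within $C\sqrt{t/J}$ of its conditional mean $\Pi_{n-1}(\hat\pi_{n-1})$. Finally, $\log\max(\epsilon,\cdot)$ is Lipschitz. ∎

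Let $\widetilde\Lambda$ be the sum (2) with $l_{n,k}(\widetilde Z;\cdot)$ in place of $\hat l_{n,k}$. Put
$$\Lambda_L(\theta)=\frac1N\sum_{n=L+1}^Nl_{n,L}(Z;\theta),\qquad\Lambda(\theta)=\frac1N\sum_{n=L+1}^N\log p_n(Z_n^v;\theta).$$

**Lemma 3 (reporting noise).** Under Assumptions 1 and 2, on the good event, for all $\theta\in\Theta_N^v$,
$$|\widetilde\Lambda^\circ(\theta)-\Lambda_L^\circ(\theta)|\le Ce(\theta)\,\tau\sum_{k=1}^Lk(\rho\kappa^\Delta)^k .$$

**Proof.** Condition on $X$, and fix $\theta$ and $k$. Put $\kappa_k=\kappa^{\Delta k+1}$ and $F_n(z)=(l_{n,k}-l_{n,k-1})^\circ(z;\theta)$. By Lemma 1, $|F_n|\le b:=C\rho^ke(\theta)$. Let $\xi_n=\overline W_{n,k}F_n(\widetilde Z)$. By (4),
$$|\mathbf E\xi_n-F_n(Z)|\le b\,\mathbf E\big[|W_{n,k}|\mathbb 1\{|W_{n,k}|>\kappa_k/\tau\}\big]\le b\kappa_k\tau .$$
Also $\operatorname{Var}\xi_n\le b^2\kappa_k^2$ and $|\xi_n|\le b\kappa_k/\tau$.

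The variable $\xi_n$ involves only the times $n-k,\dots,n$. So the $\xi_n$ within one residue class modulo $k+1$ are independent. Bernstein's inequality bounds the centered sum over a class by
$$Cb\kappa_k\big(\sqrt{Nt}+t/\tau\big)=2Cb\kappa_kN\tau .$$
Thus $N^{-1}|\sum_n(\xi_n-F_n(Z))|\le Ckb\kappa_k\tau$. Sum over $k$. The terms $F_n(Z)$ telescope to $l_{n,L}^\circ(Z;\theta)$. ∎

Let $\mathrm{KL}(\theta)=N^{-1}\sum_{n=L+1}^N\sum_ap_n(a;\theta_*)\log[p_n(a;\theta_*)/p_n(a;\theta)]$.

**Lemma 4 (process noise).** Under Assumption 2, on the good event, $|\Lambda^\circ(\theta)+\mathrm{KL}(\theta)|\le C\tau e(\theta)$ for all $\theta\in\Theta_N^v$. Moreover,
$$\mathrm{KL}(\theta)\le Ce(\theta)^2,\qquad D(\theta)\le2\,\mathrm{KL}(\theta)+Ce(\theta)^2L/N .$$

**Proof.** By (3), $N(\Lambda^\circ+\mathrm{KL})$ is a sum of martingale differences for the filtration of $Z$. They are bounded by $Ce(\theta)$, so (A1) applies. The second bound holds because relative entropy is at most the $\chi^2$ divergence, which is at most $qB^2e(\theta)^2/\epsilon$. The third follows from Pinsker's inequality for $n>L$ and from the Lipschitz bound for $n\le L$. ∎

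## Appendix D. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The choice of $L$ gives $\rho^L\le\tau^\gamma$, $\kappa^{\Delta L}\le\alpha/\tau$ and $L\le Ct$. If $\rho\kappa^\Delta<1$, then $\gamma=1$ and the sum in Lemma 3 is bounded. Otherwise that sum is at most $L^2\rho^L\kappa^{\Delta L}\le\alpha L^2\tau^{\gamma-1}$. In both cases,
$$\tau+\rho^L+\tau\sum_{k=1}^Lk(\rho\kappa^\Delta)^k\le Cr .$$
Lemma 1 gives $|\Lambda_L^\circ-\Lambda^\circ|\le C\rho^Le(\theta)$. Together with Lemmas 3 and 4, this shows that on the good event
$$|\widetilde\Lambda^\circ(\theta)+\mathrm{KL}(\theta)|\le Cr\,e(\theta),\qquad\theta\in\Theta_N^v.\tag{5}$$
Since $|\overline W_{n,k}|\le C\tau^{-2}$ and $J\ge N^4$, Lemma 2 gives
$$|\widehat\Lambda(\theta)-\widetilde\Lambda(\theta)|\le CL\tau^{-2}\sqrt t/N^2\le C\tau^2.\tag{6}$$

Choose $\theta_0\in\Theta_N^v$ with $e(\theta_0)\le N^{-1/2}\le r$. Since $\widehat\Lambda(\hat\theta)\ge\widehat\Lambda(\theta_0)$, inequalities (5) and (6) give
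$$\mathrm{KL}(\hat\theta)\le\mathrm{KL}(\theta_0)+Cr\big(e(\hat\theta)+e(\theta_0)\big)+C\tau^2\le Cr\big(e(\hat\theta)+r\big).$$
Lemma 4 transfers this bound to $D(\hat\theta)$, because $e\le2$ and $L/N\le C\tau^2$. The last assertion follows by solving $\lambda e^2\le Cr(e+r)$. ∎

**Proof of Theorem 2.**

*Step 1. Parameters.* We may assume that $\tau$ is below a small constant, since otherwise $r\ge c$ and the first bound is trivial. Choose $k_0\ge1$ with $2B\rho^{k_0}\le c_0/2$. Fix $v$ and $\theta\in\Theta_N^v$, and cut time into intervals of length $k_0+n_0$. Among the last $n_0$ times of each interval, choose $(n,a,z)$ as in Assumption 3 for the pair $\theta,\theta_*^v$.

Call the interval a success if $Z^{\mathcal N(v)}$ agrees with $z$ at the times $n-k_0,\dots,n-1$. Given the earlier intervals, this has probability at least $\epsilon^{\Delta k_0}$. On success, the predictors along $Z$ and along $z$ are both within $B\rho^{k_0}$ of $p_{n-k_0,n}(a\mid z;x^\dagger,\cdot)$ in the Lipschitz norm. Hence
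$$|p_n(a;\theta)-p_n(a;\theta_*)|\ge c_0e(\theta)/2 .$$
By (A1), there are at least $\epsilon^{\Delta k_0}\lfloor N/(k_0+n_0)\rfloor-CN\tau\ge cN$ successes. Thus $D^v(\theta)\ge ce(\theta)^2$ on $\Theta_N^v$, and Theorem 1 gives the first bound.

*Step 2. The maximum compared with the truth.* By (3), the log-probability of each signal path changes by at most $CN\sum_v|\theta^v-\theta'^v|$ between $\theta$ and $\theta'$. The channel does not involve $\theta$, so the same bound holds for $\log\mathcal L$.

Take a product of $1/N$-nets, with at most $(3N)^{d|V|}$ points. Since $\mathbf E[\mathcal L(\theta)/\mathcal L(\theta_*)]\le1$, Markov's inequality and a union bound give, outside probability $\delta/4$,
$$\sup_\theta\log\mathcal L(\theta)-\log\mathcal L(\theta_*)\le C|V|t .$$

*Step 3. The truth compared with the estimate.* Fix $\theta$. Apply conditional Jensen, and then (3) with the $\chi^2$ bound from the proof of Lemma 4, one time step after another. This gives
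$$\mathbf E\,\frac{\mathcal L(\theta_*)}{\mathcal L(\theta)}\le\mathbf E\,\frac{\mathbf P_{\theta_*}(Z_{1:N})}{\mathbf P_\theta(Z_{1:N})}\le\exp\Big(CN\sum_v|\theta^v-\theta_*^v|^2\Big).$$
Use Markov's inequality at every point of $\prod_v\Theta_N^v$. Outside probability $\delta/4$,
$$\log\mathcal L(\theta_*)-\log\mathcal L(\hat\theta)\le CN\sum_v|\hat\theta^v-\theta_*^v|^2+C|V|t .$$
Since $t\le Nr^2$, the three steps give the second bound. ∎

## Appendix E. Proof of Theorem 3

*Step 1. The value of $\kappa$.* Let $\bar m=\int|m|g_0\,d\phi$. Since $|m|\le1$, we have $\bar m\ge\eta^2$. Put
$$\Gamma(y,a)=\frac12\Big(\frac{|m(y)|}{\bar m}+\frac{a\,m(y)}{\eta^2}\Big).$$
By symmetry, $m$, $m|m|$ and $m^3$ have mean zero under $g_0$. So $\int\Gamma(\cdot,a)g(\cdot\mid z)\,d\phi=(1+az)/2$. Also $|\Gamma|=|m|/\eta^2$, which has second moment $\eta^{-2}$ under each $g(\cdot\mid z)$.

*Step 2. The model.* Take the complete graph on $\Delta$ vertices, with two distinguished vertices $v$ and $w$. Let $\Theta^v=[-1,1]$ and $\Theta^w=\{-1,1\}$. The other vertices have no unknown parameter. Fix $k\ge2$ and $\beta\in(0,1]$, and cut time into periods of $k+1$ steps.

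Within a period, let $\chi$ be the product of all signals at steps $1,\dots,k-1$. Every signal is a fresh fair sign, with two exceptions:

- At step $k$, the signal $Z_k^w$ has conditional mean $\beta\theta^w\chi$.
- At step $k+1$, the signal $Z_{k+1}^v$ has conditional mean $(\theta^v+\rho^kS)/4$, where $S=\chi Z_k^w$.

To implement this, $v$ and $w$ each keep the running product in a hidden bit, which is reset at step 1.

*Step 3. The assumptions.* A predictor with $n-s\ge k+1$ starts before the last reset, so it does not depend on its start. When $n-s\le k$, two predictors of $v$ differ by a constant of size at most $\rho^k/4\le\rho^{n-s}$. The signal probabilities of $v$ are at least $1/4$. This proves property 1.

If $\beta=\rho^k/4$, the signal probabilities of $w$ are also at least $1/4$, and two of its predictors differ by at most $2\beta\le\rho^k$ in norm. Assumption 2 then holds at all vertices.

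Finally, $D^v(\theta)=\lfloor N/(k+1)\rfloor\,|\theta-\theta_*^v|^2/(32N)$. This gives property 2, because $k=O(\log N)$ below.

*Step 4. Two hypotheses.* Take $\theta^w=\pm1$ and $\theta^v=\mp\beta\rho^k$. The periods are independent. Relative to fair signs, the signals of one period have density
$$(1\pm\beta S)\Big(1+\tfrac14\rho^kZ_{k+1}^v(S\mp\beta)\Big)=1\pm\beta S+\tfrac14\rho^k(1-\beta^2)Z_{k+1}^vS .$$
Let $M$ be the product of $m(Y)$ over the $\Delta(k-1)+1$ sites in $S$. Relative to independent draws from $g_0$, the observations of one period have density
$$f_\pm=1\pm\beta M+\tfrac14\rho^k(1-\beta^2)\,m(Y_{k+1}^v)\,M .$$
Since $f_++f_-\ge3/2$,
$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\int\frac{(f_+-f_-)^2}{f_++f_-}\le3\beta^2\eta^{2\Delta(k-1)} .$$

Let $k\ge2$ be the least integer with $3N\beta^2\eta^{2\Delta(k-1)}\le1/4$. Squared Hellinger distance is subadditive over independent periods, so the two laws of $Y_{1:N}$ are within $1/2$ in total variation. The two values of $\theta^v$ are $2\beta\rho^k$ apart. Under one of the hypotheses, therefore, any estimator errs by at least $\beta\rho^k$ with probability at least $1/4$.

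For $\beta=1$ we have $\eta^{\Delta k}\asymp N^{-1/2}$, so $\beta\rho^k\asymp N^{-\gamma/2}$. For $\beta=\rho^k/4$ we have $(\rho\eta^\Delta)^k\asymp N^{-1/2}$, so $\beta\rho^k\asymp N^{-\gamma/(1+\gamma)}$. ∎

## Appendix F. Proofs of Theorem 4 and Proposition 2

**Proof of Theorem 4.**

*Step 1. Constraints.* A constraint lists at most three Boolean variables and requires that exactly one be true. Any formula can be converted in polynomial time into a system of constraints with the same number of solutions, as follows.

Negation is the constraint $a+\bar a=1$. The equation $p=a\wedge b$ is expressed, with uniquely determined auxiliary variables, by
$$p+p_1+\bar a=1,\qquad p+p_2+\bar b=1,\qquad p_2+p_3+a=1 .$$
A constraint of size one makes the output true. Replace each variable by a chain of copies linked by double negations, with one copy for each occurrence. Each variable then lies in at most three constraints. So the constraints can be given seven colors in such a way that constraints of one color share no variable.

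*Step 2. The model.* Write $\langle\cdot\rangle$ for the uniform average over $\mathbb A$, and take densities relative to the uniform law. Linear dependence gives a rational $\xi$ with $\max|\xi|=1$ and $\langle\xi\,g(y\mid\cdot)\rangle=0$ for all $y$. Summing over $y$ gives $\langle\xi\rangle=0$. Let $\zeta$ be the difference of the indicators of two signals with different rows. Then $\langle\zeta\rangle=0$, and $g_\zeta(y):=\langle\zeta\,g(y\mid\cdot)\rangle$ is not identically zero. Fix a rational $\beta\in(0,1-\epsilon_x)$.

There is a vertex for each variable and for each constraint.

- Variable $u$ has $\theta^u\in\{\frac12,1\}$, where $\frac12$ means true. It emits independent signals with density $1+\beta\theta^u\xi(z)$.
- Constraint $c$ has no unknown parameter. It is active at the times $n\ge2$ congruent to its color modulo 7. It then emits with density $1+\beta\zeta(z)\prod_{u\in c}\xi(Z_{n-1}^u)$, and otherwise it emits uniformly.

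The density bounds and Assumptions 2 and 3 are immediate.

*Step 3. The observed law.* Put $g_0(y)=\langle g(y\mid\cdot)\rangle$ and $g_2(y)=\langle\xi^2g(y\mid\cdot)\rangle$. The groups $\big((Y_{n-1}^u)_{u\in c},Y_n^c\big)$, over active pairs $(c,n)$, are disjoint and independent. All other observations are independent draws from $g_0$. Because $\langle\xi g\rangle=0$, one group has law
$$g_0(y^c)\prod_{u\in c}g_0(y^u)+\beta^{|c|+1}\pi_c\,g_\zeta(y^c)\prod_{u\in c}g_2(y^u),\qquad\pi_c=\prod_{u\in c}\theta^u.\tag{7}$$
So the observed law determines the products $\pi_c$ and depends on nothing else.

*Step 4. The MLE.* Up to a constant, the likelihood is a product of one factor for each constraint. That factor is the likelihood of at least $\lfloor(N-1)/7\rfloor$ independent draws from (7), as a function of $\pi_c$. There are at most four possible values of $\pi_c$, and they give distinct laws from a fixed finite list.

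By Markov's inequality for the square root of the likelihood ratio, the true value is the unique maximizer of the factor outside probability $Ce^{-cN}$. A union bound shows that the MLE has all products correct outside probability $C|V|e^{-cN}$. Identifiability now gives part 1.

*Step 5. Hardness.* A constraint holds exactly when $\pi_c=\frac12$. Start from a uniquely satisfiable formula, and let $\theta_*$ be the unique solution of its system. By Step 3, $\theta_*$ is identifiable. Its observed law is (7) with every $\pi_c=\frac12$, so data can be sampled in expected polynomial time without knowing $\theta_*$. An algorithm as in part 2 would then find the satisfying assignment, and (A3) would give $\mathrm{NP}=\mathrm{RP}$. ∎

**Proof of Proposition 2.** Let $H$ be a cubic graph on $n$ vertices. Each vertex of $H$ emits fair signs. For each edge $\{a,b\}$, add $M$ new vertices whose signals have conditional mean $Z^aZ^b/2$, evaluated at the previous time. Then $|V|\le3Mn$, and there are no unknown parameters. Take $N=2$, with data $+1$ at the original vertices and $-1$ at the new ones.

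Up to an explicit factor, the likelihood is
$$\sum_{z\in\{-1,1\}^n}\mu^{M\operatorname{cut}(z)}\prod_a(1+\eta z^a),\qquad\mu=\frac{2+\eta}{2-\eta}.$$
The logarithm of this sum differs from $M\operatorname{maxcut}(H)\log\mu$ by an amount between $n\log(1-\eta)$ and $n\log2$. An approximation within $2c|V|$ thus determines the maximum cut within $n(6c+C/M)/\log\mu$. Take $M$ large and $c$ small, and apply (A3). ∎

## Appendix G. Proof of Theorem 5

Proposition 1 and Lemmas 1, 2 and 4 do not involve $\Delta$, so they remain available. It remains to replace Lemma 3.

*Step 1. Analyticity in the inputs.* Fix $\theta$ and the signals of $v$. We claim that $l_{n,k}$, as a function of its $k$ inputs, is holomorphic and bounded by $C$ on $\mathcal E_R^k$, for some $R>1$ independent of $k$. Results of this type go back to Han and Marcus (2006).

The predictor is a ratio of two integrals that are holomorphic in the inputs. Compare each complex input with the nearest point of $[-1,1]$. Given $\omega>0$, Cauchy's estimate shows that, for $R$ close to one, the $j$th density changes by a factor $1+\omega_j(x,x')$ with $|\omega_j|\le\omega$.

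At the real inputs, let $\mathsf K_j$ and $\mu_j$ be the kernels and marginals of the conditioned chain in the proof of Proposition 1. The complex predictor is $\nu_n(h=z_n^v)$, where $\nu_{n-k}=\delta_{x^\dagger}$ and
$$\nu_j=\frac{\nu_{j-1}\mathsf K_j+\sigma_j}{1+\sigma_j(1)},\qquad\sigma_j(dx')=\int\nu_{j-1}(dx)\,\omega_j(x,x')\,\mathsf K_j(x,dx').$$
Let $d_j$ be the total variation norm of $\nu_j-\mu_j$. If $d_{j-1}\le1$, then $\|\sigma_j\|\le2\omega$, and so
$$d_j\le\frac{\rho_0d_{j-1}+4\omega}{1-2\omega}.$$
For small $\omega$, induction gives $d_j\le\epsilon/2$ for all $j$, and no denominator vanishes. The predictor therefore stays within $\epsilon/2$ of $[\epsilon,1]$, where the logarithm is holomorphic and bounded. This proves the claim.

*Step 2. Approximation by low degree.* Apply (A2) in each variable. The Chebyshev coefficient of $l_{n,k}$ with multi-index $\mathbf i$ is at most $C2^kR^{-(i_1+\dots+i_k)}$. For $k\le j$ and a large integer constant $C_1$, discarding total degrees above $C_1j$ costs at most
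$$C2^kR^{-C_1j/2}(1-R^{-1/2})^{-k}\le C\rho^j .$$
Each input is a sum of functions of single signals, and the coefficients involve only $k$ signals of $v$. Take $k=\min(j,L)$ and use Lemma 1. It follows that, for every $j\ge1$, $l_{n,L}$ is uniformly within $C\rho^j$ of a sum of functions that each involve at most $(C_1+1)j$ signals.

*Step 3. Analyticity in the noise level.* Condition on $X$. For $s\in[0,1]$, let $F_n(s)$ be the mean of $l_{n,L}$ when the signals are independent with laws $(1-s)/q+s\delta_{Z_m^u}$. Then $F_n(1)=l_{n,L}(Z;\theta)$. For $s=s_i$, these are exactly the laws of the pseudo-signals of Algorithm 2.

By Step 2, $F_n$ is within $C\rho^j$ on $[0,1]$ of a polynomial $\mathcal P_j$ of degree at most $(C_1+1)j$. By (A2), the series $\mathcal P_1+\sum_j(\mathcal P_{j+1}-\mathcal P_j)$ converges on a fixed ellipse around $[0,1]$. So, for a constant $b>0$, $F_n$ is holomorphic and bounded by $C$ near the rectangle
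$$-b\le\operatorname{Re}s\le1+b,\qquad|\operatorname{Im}s|\le2b .$$

*Step 4. Extrapolation.* We pass to a disc, as in Barvinok (2016). The map
$$\Psi(w)=-b\log\big(1-(1-e^{-1-1/b})w\big)$$
sends the closed unit disc into this rectangle. On $[0,1]$ it increases from $0$ to $1+b$. Let $w_*<1$ solve $\Psi(w_*)=1$. Choose $\bar w\in(0,w_*)$ so small that $\Psi(\bar w)\le1/(1+qK)$ and $\rho_1:=w_*/(1-\bar w)<1$. Set
$$w_i=\frac{i\bar w}L,\qquad s_i=\Psi(w_i),\qquad c_i=\prod_{j\ne i}\frac{w_*-w_j}{w_i-w_j}\qquad(0\le i\le L).$$
The interpolation formula in (A2), applied to $F_n\circ\Psi$, gives
$$\Big|F_n(1)-\sum_ic_iF_n(s_i)\Big|\le C\rho_1^L .$$
Also $|c_i|\le(L/\bar w)^L/(i!\,(L-i)!)$, so $\sum_i|c_i|\le C_2^L$ with $C_2=2e/\bar w$. Take $L=\lceil\log(1/\tau)/(2\log C_2)\rceil$.

*Step 5. Summing up.* For each $i$, split the times into residue classes modulo $L+1$ and apply (A1) conditionally on $X$. Combined with Lemma 2 and $J\ge N$, this gives
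$$\frac1N\Big|\sum_{n=L+1}^N\big(\hat l^{(i)}_{n,L}(\theta)-F_n(s_i)\big)\Big|\le CL\tau .$$
On the good event, the objective of Algorithm 2 therefore differs from $\Lambda$, uniformly on $\Theta_N^v$, by at most
$$C\big(L\,C_2^L\,\tau+\rho_1^L+\rho^L\big)\le C\tau^c .$$
Compare $\hat\theta^v$ with a point of the swarm within $N^{-1/2}$ of $\theta_*^v$, as in Appendix D. Lemma 4 then gives $D^v(\hat\theta^v)\le C\tau^c$. ∎
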